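# Tails & Moments: Bounding a Generative Network by its Largest Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiese, Knobloch and Korn proved that the tail produced by a Lipschitz generative network is at most of the order of the tail of one affinely transformed noise component. We give a two-line proof of their theorem in full generality. Each output is bounded pointwise by an affine function of the largest input in absolute value, and a union bound finishes the argument. No lemma on tails of sums is needed, and the same pointwise bound replaces their separate proof of the $L^p$-property. The ingredients are classical, and the gain is one of economy. We also show that passing to the largest input loses nothing in the worst case.

## 1 Introduction

A generative network $g_\theta:\mathbb R^{d_0}\to\mathbb R^{d_1}$ transforms a noise prior $Z=(Z_1,\dots,Z_{d_0})$, whose components are independent and identically distributed (i.i.d.), into a model $g_\theta(Z)$ for a target $X$. When rare events matter, the model should reproduce the tails of $X$. For a real random variable $V$ we write

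$$\bar F_V(x):=\mathbb P(V>x),\qquad x\in\mathbb R.$$

Wiese, Knobloch and Korn [1] showed that the prior limits the tails of $g_\theta(Z)$, however the network is trained. Their proof is already short and elementary. In this note we shorten it further by comparing the random variables themselves before computing any probability.

## 2 Main Results

### 2.1 Tails and Moments of Generative Networks

The following is [1, Theorem 1]. We include the explicit inequality (1), which the original proof also gives.

**Theorem 1.** *Let $Z$ be a noise prior and let the generative network $g_\theta:\mathbb R^{d_0}\to\mathbb R^{d_1}$ be $L(\theta)$-Lipschitz in the $\|\cdot\|_1$-norm. Put $w_{\theta,i}(z)=d_0L(\theta)z+|g_{\theta,i}(0)|$. Then for $i=1,\dots,d_1$ and all $x\in\mathbb R$,*

$$\bar F_{|g_{\theta,i}(Z)|}(x)\le d_0\,\bar F_{w_{\theta,i}(|Z_1|)}(x).\tag{1}$$

*In particular, $\bar F_{|g_{\theta,i}(Z)|}(x)=\mathcal O\big(\bar F_{w_{\theta,i}(|Z_1|)}(x)\big)$ as $x\to\infty$.*

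The first line of our proof also yields [1, Proposition 2], stated there for $p\in\mathbb N$.

**Proposition 2.** *Let $0<p<\infty$. In the setting of Theorem 1, and for any norms on the two spaces, $\mathbb E\|Z\|^p<\infty$ implies $\mathbb E\|g_\theta(Z)\|^p<\infty$.*

### 2.2 Structure

Section 3 compares our argument with earlier work. Section 4 proves both results and discusses the constants, and Section 5 concludes. Appendix A verifies a sharpness example that the two proofs do not use.

## 3 Related Work

The closest work is [1], which contains the simplest earlier proof of Theorem 1 known to us. It uses the Lipschitz property to reduce the theorem to a lemma on the tail of a sum [1, Lemma 6]. The lemma is proved in five steps: take a complement, bound by an intersection of coordinate events at a rescaled threshold, take a complement again, apply the union bound, and undo the rescaling. The $L^p$-property receives a second argument, based on the binomial theorem.

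We keep the Lipschitz estimate and the union bound from [1]. The other four steps of the lemma are replaced by the inequality $\|z\|_1\le d_0\max_j|z_j|$, and the binomial expansion disappears as well. Both proofs rest on the fact that a large sum has a large term, so ours is a streamlining of theirs and not a different method. Bounding a sum through its largest term is a textbook device, familiar from the proof that $L^p$ is closed under addition [2, Section 6.1].

Other results concern particular classes of priors. Jaini et al. [3] show that Lipschitz maps cannot turn light tails into heavy ones, and Liang et al. [4] study finer tail classes under bi-Lipschitz flows. Huster et al. [5] observe that bounded noise gives bounded output, and they treat piecewise linear networks with Gaussian or Pareto noise. For Gaussian and log-concave priors, Tam and Dunson [6] obtain much better dependence on $d_0$ from concentration of measure, while Tam et al. [7] relate moments to gradients through Poincaré inequalities. These results do not give Theorem 1 for an arbitrary prior, and we use none of them.

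## 4 Upper Tail Bounds via the Largest Input

### 4.1 Setup

Fix the parameter $\theta$ and write $\|z\|_1=\sum_j|z_j|$. The Lipschitz assumption means that

$$\|g_\theta(z)-g_\theta(z')\|_1\le L(\theta)\|z-z'\|_1\qquad\text{for all }z,z'\in\mathbb R^{d_0},$$

so each component $g_{\theta,i}$ is also $L(\theta)$-Lipschitz.

### 4.2 Results and Derivations

**Proof of Theorem 1.** By the Lipschitz property and $\|Z\|_1\le d_0\max_j|Z_j|$,

$$|g_{\theta,i}(Z)|\;\le\;L(\theta)\|Z\|_1+|g_{\theta,i}(0)|\;\le\;\max_{1\le j\le d_0}w_{\theta,i}(|Z_j|).\tag{2}$$

Since the $Z_j$ have the same law, the union bound gives

$$\mathbb P\big(|g_{\theta,i}(Z)|>x\big)\;\le\;\sum_{j=1}^{d_0}\mathbb P\big(w_{\theta,i}(|Z_j|)>x\big)\;=\;d_0\,\bar F_{w_{\theta,i}(|Z_1|)}(x).\qquad\blacksquare$$

As in [1], independence is never used. The moment bound follows from (2) in the same way.

**Proof of Proposition 2.** A random vector is in $L^p$ exactly when its components are. Hence $Z_1$, and with it $w_{\theta,i}(|Z_1|)$, is in $L^p$. Raise (2) to the power $p$ and bound the maximum by the sum of its nonnegative terms. For every $i$ this gives

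$$\mathbb E\big[|g_{\theta,i}(Z)|^p\big]\le d_0\,\mathbb E\big[w_{\theta,i}(|Z_1|)^p\big]<\infty.\qquad\blacksquare$$

### 4.3 The Impossibility of Improving the Constants

Replacing every input by the largest one may look wasteful. However, $d_0$ enters (1) twice, as a prefactor and in the slope of $w_{\theta,i}$, and neither occurrence can be lowered in general.

**Proposition 3.** *For all $d_1\ge d_0\ge2$ there are a noise prior $Z$ and a generative network $g_\theta$ with $L(\theta)=1$ for which the following hold.*

*(a) The prefactor is optimal:*

$$\limsup_{x\to\infty}\frac{\bar F_{|g_{\theta,1}(Z)|}(x)}{\bar F_{w_{\theta,1}(|Z_1|)}(x)}=d_0.$$

*(b) The slope is optimal: for all $0<a<d_0$ and $b\in\mathbb R$,*

$$\limsup_{x\to\infty}\frac{\bar F_{|g_{\theta,1}(Z)|}(x)}{\bar F_{a|Z_1|+b}(x)}=\infty.$$

The example is constructed in Appendix A.

## 5 Conclusion

The tail bound and the $L^p$-property of [1] both follow in one step from the pointwise inequality (2). A longer argument can improve the prefactor or the slope in (1) only by using more information about the prior or the network.

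## A Proofs

**Proof of Proposition 3.** Write $d=d_0$ and take $g_\theta(z)=(\|z\|_1,0,\dots,0)$. Then $L(\theta)=1$ and $w_{\theta,1}(z)=dz$. For $k\ge0$ set

$$t_k=(d+1)^k,\qquad q_k=2^{-t_k}.$$

Let the $Z_j$ be i.i.d. with values in $\{t_0,t_1,\dots\}$ and $\mathbb P(Z_j>t_k)=q_k$. This defines a law because $q_k$ decreases from $1/2$ to $0$.

(a) If all $Z_j\le t_k$, then $\|Z\|_1\le dt_k$. Otherwise some $Z_j\ge(d+1)t_k$, and then $\|Z\|_1>dt_k$. At $x=dt_k$ the ratio therefore equals

$$\frac{1-(1-q_k)^d}{q_k},$$

which tends to $d$. By (1) the ratio never exceeds $d$.

(b) Put $x_k=at_k+b$. Then $x_k\to\infty$, and $x_k<dt_k$ for all large $k$. For such $k\ge1$,

$$\mathbb P(\|Z\|_1>x_k)\ge\mathbb P(Z_j\ge t_k\text{ for all }j)=q_{k-1}^{\,d},$$

whereas $\mathbb P(a|Z_1|+b>x_k)=q_k=q_{k-1}^{\,d+1}$. The ratio at $x_k$ is thus at least $1/q_{k-1}$, which tends to infinity. $\blacksquare$
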